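# The exact separation threshold and model bias for two-component dynamic seasonality

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the dynamic seasonality model of Chen, Cheng and Wu, a signal on the real line is a sum of oscillations. Their amplitudes and frequencies lie between fixed bounds $c_1$ and $c_2$ and drift at a rate controlled by $\epsilon$, and the frequencies keep a relative separation $d$. For fixed $d$, the components are known to be identifiable up to a model bias of order $\epsilon$. We ask how small $d$ may be, and how large the bias then is.

When the number of components is known to be two, the answer changes abruptly at $d=\kappa_*\sqrt\epsilon$, for an explicit constant $\kappa_*=\kappa_*(c_1,c_2)$. If $d\le\kappa\sqrt\epsilon$ with fixed $\kappa<\kappa_*$, the worst-case ambiguity of the amplitudes tends to the whole range $c_2-c_1$ as $\epsilon\to0$. If $d\ge\kappa\sqrt\epsilon$ with fixed $\kappa>\kappa_*$, it equals $(1+o(1))\epsilon/(2d)$ as $d\to0$, and the ambiguities of phase and frequency have exact orders $\epsilon/d$ and $\epsilon/\sqrt d$. The same constant separates consistent estimation of the amplitudes from total failure, under a band-limited trend and heteroscedastic Gaussian errors with bounded spectrum.

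Two components are special. For $3\le K\le c/d$ components and $d\ge C\sqrt\epsilon$, the amplitude bias has exact order $\epsilon/d^2$. In the regime above the threshold, synchrosqueezing reconstruction has worst-case amplitude error at least of order $\epsilon/d^2$ even for two components, so it loses a factor $1/d$.

*Keywords:* adaptive harmonic model, beats, identifiability, instantaneous frequency, Landau inequality, synchrosqueezing transform

## 1. Introduction

A record may contain two rhythms with nearly the same period. Their sum beats, and the analyst must decide which part of the beat is interference and which part is a real change in the strength or pace of a rhythm. If amplitudes and frequencies are allowed to drift, the record need not settle this question, even when it is infinitely long and free of noise.

Chen, Cheng and Wu (2014), henceforth CCW, quantified this ambiguity for a nonparametric class of slowly drifting oscillations. They showed that two representations of one signal agree up to a *model bias* of order $\epsilon$, and they analysed the synchrosqueezing transform (SST) of Daubechies, Lu and Wu (2011) in the presence of trend and noise. Their identifiability proof holds the frequency separation $d$ fixed and takes $\epsilon$ small. It therefore does not tell us how close two rhythms may come, or whether a better method could separate them more accurately.

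We answer both questions for two components. As $\epsilon\to0$, the model has a discontinuous transition at $d=\kappa_*\sqrt\epsilon$. Just below it there is a signal in which the stronger rhythm can be taken to be either the slower one or the faster one. Just above it, any two two-component representations of a signal have amplitudes that agree to order $\sqrt\epsilon$. We compute $\kappa_*$, the leading constant of the amplitude bias above the threshold, and the orders of the phase and frequency biases there.

The scale $\sqrt\epsilon$ is what the uncertainty principle suggests. The jump and the rate $\epsilon/d$ are not explained by that principle. They come from the geometry of a triangle with two given sides, and both disappear when a third component is present.

Section 2 reviews related work, recalls the model and states the identifiability results. Section 3 gives the consequences for estimation, and Section 4 lists open problems. All proofs are in the Supplementary Materials.

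## 2. Model

Three questions guide the paper.

- **Q1:** Below which separation does identifiability fail?
- **Q2:** Above it, how does the model bias depend on $\epsilon$, $d$ and the number of components?
- **Q3:** Does reconstruction by SST attain this bias?

### 2.1 Some related approaches

*Identifiability.* Liu, Shi and Hou (2015) proved uniqueness up to $O(\epsilon)$ for sparse time-frequency decompositions with a fixed frequency ratio. They noted that their proof breaks down as the ratio tends to one, and gave a non-uniqueness example in which frequencies meet. Kowalski, Meynard and Wu (2018) obtained $O(\sqrt\epsilon)$ bounds for a class with rapidly varying frequencies, and remarked that neither these bounds nor their separation condition are optimal.

*Resolution of particular methods.* Rilling and Flandrin (2008) and Wu, Flandrin and Daubechies (2011) studied when empirical mode decomposition and SST see two tones as one. Chand, Nolen and Wu (2026) gave the critical gap at which a Gaussian spectrogram resolves two tones, and analysed the resulting interference in SST. These thresholds depend on the algorithm and its tuning. Ours is a property of the model.

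*Borrowed ideas.* A sum of two phasors of known lengths has two decompositions, which are mirror images. This fact is used to separate co-channel FM signals (Hamkins, 2000). Our computation of $\kappa_*$ treats the squared speed as a function of position, as in time-optimal motion along a prescribed path (Bobrow, Dubowsky and Gibson, 1985). We also use the inequality of Landau (1913).

### 2.2 The model and its bias

Fix $0<c_1<c_2$, and let $0<\epsilon\le1$ and $0<d<1$. We measure phases in radians, so our $\varphi_k$ is $2\pi$ times the phase function of CCW. Let $\mathcal R_K(\epsilon,d)$ be the set of representations
$$f(t)=\sum_{k=1}^KA_k(t)\cos\varphi_k(t),\qquad t\in\mathbb R,$$
with $A_k\in C^1$ and $\varphi_k\in C^2$, such that
$$c_1<\inf A_k\le\sup A_k<c_2,\qquad 2\pi c_1<\inf\varphi_k'\le\sup\varphi_k'<2\pi c_2,\tag{1}$$
$$|A_k'|\le\frac{\epsilon\varphi_k'}{2\pi},\qquad|\varphi_k''|\le\epsilon\varphi_k',\tag{2}$$
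$$\varphi_k'-\varphi_{k-1}'\ge d\,(\varphi_k'+\varphi_{k-1}').\tag{3}$$
The signals so represented form the class $\mathcal A^{c_1,c_2}_{\epsilon,d}$ of CCW. We write $z_k=A_ke^{i\varphi_k}$ and mark a second representation with tildes.

**Definition (model bias).** The numbers $B_K^A$, $B_K^\varphi$ and $B_K^{\varphi'}$ are the suprema of
$$|A_k(t)-\tilde A_k(t)|,\qquad\operatorname{dist}\big(\varphi_k(t)-\tilde\varphi_k(t),2\pi\mathbb Z\big),\qquad|\varphi_k'(t)-\tilde\varphi_k'(t)|,$$
respectively, over all $k$, all $t$, and all pairs in $\mathcal R_K(\epsilon,d)$ that represent the same function.

Positive constants $c$ and $C$, and those implied by $O(\cdot)$, depend only on $c_1,c_2$, and on $\kappa,\eta$ where these occur.

### 2.3 Identifiability of two components

For $0<r<1$, define $\lambda(r)>0$ by
$$\lambda(r)^2=\min_{0<q\le r}\;2\Big(\frac1q-1\Big)^2\left(\arcsin r-\arcsin\sqrt{\frac{r^2-q^2}{1-q^2}}\right),\tag{4}$$
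and put
$$\kappa_*=\frac{\lambda(c_1/c_2)}{\sqrt{8\pi c_1}}.$$
For example, $\lambda(1/2)\approx0.91$, so $\kappa_*\approx0.18$ when $c_1=1$ and $c_2=2$.

**Theorem 1 (exact threshold and bias for two components).** *Fix $\kappa>0$ and $0<\eta<1$.*

*(i) If $\kappa<\kappa_*$, then for all sufficiently small $\epsilon$ and all $d\le\kappa\sqrt\epsilon$,*
$$B_2^A\ge(1-\eta)(c_2-c_1),\qquad B_2^\varphi=\pi,\qquad B_2^{\varphi'}\ge c\sqrt\epsilon .$$

*(ii) If $\kappa>\kappa_*$, there is $d_0>0$ such that, whenever $\kappa\sqrt\epsilon\le d\le d_0$,*
$$(1-\eta)\frac{\epsilon}{2d}\le B_2^A\le(1+\eta)\frac\epsilon{2d},\qquad c\frac\epsilon d\le B_2^\varphi\le C\frac\epsilon d,\qquad c\frac\epsilon{\sqrt d}\le B_2^{\varphi'}\le C\frac\epsilon{\sqrt d}.$$

Along $d=\kappa\sqrt\epsilon$, the amplitude bias thus tends to $c_2-c_1$ on one side of $\kappa_*$ and is asymptotic to $\sqrt\epsilon/(2\kappa)$ on the other.

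The example behind (i) is the following. Let $a>b>0$, let $\theta(t)$ be increasing, and set $y=\arg(a+be^{i\theta})$. Then
$$\begin{aligned}|a+be^{i\theta}|\cos\omega t&=a\cos(\omega t-y)+b\cos(\omega t+\theta-y)\\&=b\cos(\omega t-\theta+y)+a\cos(\omega t+y).\end{aligned}\tag{5}$$
The slower component has amplitude $a$ in the first line and $b$ in the second. Both lines have frequency gap $\theta'$, and both obey (2) if $y''$ and $(\theta-y)''$ are small enough. The number $\lambda(b/a)$ measures how large $\inf\theta'$ can be under this restriction. The proof of (ii) shows that this exchange is the only large ambiguity.

The upper bounds survive a perturbation of the signal.

**Proposition 2 (stability).** *Fix $\kappa>\kappa_*$ and $0<\eta<1$. There are $\epsilon_0,\zeta_0>0$ with the following property. Let $\epsilon\le\epsilon_0$ and $d\ge\kappa\sqrt\epsilon$, and let $f,\tilde f$ have representations in $\mathcal R_2(\epsilon,d)$ with $\|f-\tilde f\|_\infty\le\zeta\le\zeta_0$. After a fixed multiple of $2\pi$ is added to each $\tilde\varphi_k$, we have, for all $t$ and $k=1,2$,*
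$$|A_k-\tilde A_k|\le(1+\eta)\frac\epsilon{2d}+C(\epsilon+\zeta),$$
$$|\varphi_k-\tilde\varphi_k|\le C\frac{\epsilon+\zeta}d,\qquad|\varphi_k'-\tilde\varphi_k'|\le C\sqrt{\frac{\epsilon(\epsilon+\zeta)}d}.$$

### 2.4 Comparison with three or more components

**Theorem 3.** *There are constants $c,C$, depending only on $c_1,c_2$, such that the following hold.*

*(i) If $d\ge C\sqrt\epsilon$, all representations of a signal that satisfy (1)–(3) have the same number $K$ of components, and*
$$B_K^A,\ B_K^\varphi\le C\epsilon/d^2,\qquad B_K^{\varphi'}\le C\epsilon/d.$$

*(ii) If $3\le K\le c/d$, then*
$$B_K^A,\ B_K^\varphi\ge c\min(1,\epsilon/d^2),\qquad B_K^{\varphi'}\ge cd\min(1,\epsilon/d^2).$$

*(iii) If $d\le c\sqrt\epsilon$, some signal has a representation in $\mathcal R_1(\epsilon,d)$ and another in $\mathcal R_3(\epsilon,d)$.*

Part (i) is the windowing argument of Daubechies, Lu and Wu and of CCW, with the dependence on $d$ made sharp and the dependence on $K$ removed. By (ii), the amplitude bias for $K\ge3$ stays away from zero along $d=\kappa\sqrt\epsilon$, however large the fixed $\kappa$ is.

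For $C\sqrt\epsilon\le d\le d_0$, the exact orders are as follows. The first row is verified at the end of Section S.3.

| Components | Amplitude | Phase | Frequency |
|---|---|---|---|
| $K=1$ | $\epsilon$ | $\epsilon$ | $\epsilon$ |
| $K=2$ | $\epsilon/d$ | $\epsilon/d$ | $\epsilon/\sqrt d$ |
| $3\le K\le c/d$ | $\epsilon/d^2$ | $\epsilon/d^2$ | $\epsilon/d$ |

## 3. Method and Theory

Suppose that we observe the CCW model on the whole line,
$$Y=f+T+\sigma\Phi,$$
where $f$ has a representation in $\mathcal R_2(\epsilon,\kappa\sqrt\epsilon)$. We use the Fourier transform $\hat g(\xi)=\int g(t)e^{-i\xi t}dt$.

**Assumption (A1).** The trend $T$ is a continuous function of at most polynomial growth, and $\hat T$ is supported in $[-\pi c_1,\pi c_1]$. Polynomials are included.

**Assumption (A2).** The function $\sigma$ is bounded, and $\Phi$ is a centred stationary Gaussian generalized process with bounded spectral density. Both are fixed as $\epsilon\to0$, and the noise need not be small.

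Let
$$R_\epsilon=\inf_{\hat A}\ \sup\ \mathbb E\max_{k=1,2}|\hat A_k-A_k(0)|,$$
where the infimum is over all estimators and the supremum is over all such representations and trends.

**Theorem 4 (all or nothing).** *Under (A1) and (A2),*
$$\lim_{\epsilon\to0}R_\epsilon=\begin{cases}(c_2-c_1)/2,&\kappa<\kappa_*,\\0,&\kappa>\kappa_*.\end{cases}$$

The value $(c_2-c_1)/2$ is the risk of ignoring the data and reporting the midpoint of the range. The estimator that works above the threshold is a minimum-distance fit of the model to the short-time Fourier transform of $Y$.

We turn to Q3. CCW use a wavelet whose Fourier transform, in cycles, is supported in $[1-\Delta,1+\Delta]$, where $\Delta<d/(1+d)$. They reconstruct the first component from the wavelet coefficients $W_f(s,t)$ at the scales
$$s\in\Big[\frac{2\pi(1-\Delta)}{\varphi_1'(t)},\ \frac{2\pi(1+\Delta)}{\varphi_1'(t)}\Big].$$
Call an estimator of $A_1(0)$ *in-band* if it depends only on the true function $\varphi_1'$ and on these coefficients, at all times $t$. The CCW amplitude estimator is in-band for every choice of its thresholding parameter.

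**Proposition 5.** *If $d\le c$, every in-band estimator of $A_1(0)$ has error at least $c\min(1,\epsilon/d^2)$ on some noiseless signal with a representation in $\mathcal R_2(\epsilon,d)$.*

We add two remarks.

(a) In the regime of Theorem 1(ii), any two-component representation that fits the noiseless signal has amplitude error $O(\epsilon/d)$. In-band reconstruction is therefore worse by a factor of order at least $1/d$. For $3\le K\le c/d$, Theorem 3(ii) shows that no method has worst-case error of smaller order than $\min(1,\epsilon/d^2)$.

(b) The lower bounds in Theorems 1 and 3 come from exact identities between signals. Half of each lower bound on a bias is thus a lower bound on the worst-case error of every estimator, for any noise law and any sampling scheme.

## 4. Discussion

The two-component model loses identifiability in a single step, at an explicit separation. Above that separation it holds more information than reconstruction within a frequency band can use. Several questions remain open.

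- We do not treat the critical value $\kappa=\kappa_*$ or the width of the transition.
- The constant $\kappa_*$ concerns two-component representations only. Theorem 3 puts the threshold for identifying the number of components at order $\sqrt\epsilon$, but its constant is unknown.
- Theorem 4 gives no rate, and its estimator is not a practical algorithm. It would be useful to know how much of the gain $1/d$ survives stochastic noise.
- Our upper bounds use continuous observation on the whole line. Finite and sampled records need separate study.

## References

Bobrow, J. E., S. Dubowsky and J. S. Gibson (1985). Time-optimal control of robotic manipulators along specified paths. *Int. J. Robotics Res.* 4(3), 3–17.

Chand, S., J. Nolen and H.-T. Wu (2026). On spectral interference of the short-time Fourier transform and its nonlinear variations. arXiv:2601.10910.

Chen, Y.-C., M.-Y. Cheng and H.-T. Wu (2014). Non-parametric and adaptive modelling of dynamic periodicity and trend with heteroscedastic and dependent errors. *J. R. Stat. Soc. B* 76, 651–682. arXiv:1210.4672.

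Daubechies, I., J. Lu and H.-T. Wu (2011). Synchrosqueezed wavelet transforms: an empirical mode decomposition-like tool. *Appl. Comput. Harmon. Anal.* 30, 243–261.

Hamkins, J. (2000). An analytic technique to separate cochannel FM signals. *IEEE Trans. Commun.* 48, 543–546.

Kowalski, M., A. Meynard and H.-T. Wu (2018). Convex optimization approach to signals with fast varying instantaneous frequency. *Appl. Comput. Harmon. Anal.* 44, 89–122. arXiv:1503.07591.

Landau, E. (1913). Einige Ungleichungen für zweimal differentiierbare Funktionen. *Proc. London Math. Soc.* (2) 13, 43–49.

Liu, C., Z. Shi and T. Y. Hou (2015). On the uniqueness of sparse time-frequency representation of multiscale data. *Multiscale Model. Simul.* 13, 790–811. arXiv:1501.04707.

Rilling, G. and P. Flandrin (2008). One or two frequencies? The empirical mode decomposition answers. *IEEE Trans. Signal Process.* 56, 85–95.

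Wu, H.-T., P. Flandrin and I. Daubechies (2011). One or two frequencies? The synchrosqueezing answers. *Adv. Adapt. Data Anal.* 3, 29–39.

---

# Supplementary Materials

## S.1 Proof of Theorem 1(i)

We first recall Landau's inequality, and then solve the extremal problem that produces $\lambda$.

**Lemma S.1.** *Let $y\in C^1(\mathbb R)$ have an $M$-Lipschitz derivative, and suppose $y\le y_0$. Then $y'^2\le2M(y_0-y)$. In particular, $\|y'\|_\infty^2\le4M\|y\|_\infty$.*

*Proof.* Put $s=y'(t)/M$ in $y_0\ge y(t+s)\ge y(t)+sy'(t)-Ms^2/2$. ∎

**Lemma S.2.** *Let $0<r<1$ and $\gamma(\theta)=\arg(1+re^{i\theta})\in(-\pi/2,\pi/2)$.*

*(a) If $\theta\in C^1(\mathbb R)$, $\theta'\ge v>0$ and $(\gamma\circ\theta)'$ is $M$-Lipschitz, then $v\le\lambda(r)\sqrt M$.*

*(b) For each $0<v<\lambda(r)$ there is a smooth $\Theta:\mathbb R\to\mathbb R$, with $\Theta'$ and $\Theta''$ bounded, such that*
$$\Theta'\ge v,\qquad|(\gamma\circ\Theta)''|\le1,\qquad|(\Theta-\gamma\circ\Theta)''|\le1 .$$

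*(c) The function $\lambda$ is positive and nonincreasing.*

*Proof.* **Step 1: The function that is minimized in (4).** With $\rho^2=1+r^2+2r\cos\theta$, we have
$$\gamma'=\frac{r^2+r\cos\theta}{\rho^2},\qquad h:=-\gamma''=\frac{r(1-r^2)\sin\theta}{\rho^4},\qquad\cos\gamma=\frac{1+r\cos\theta}\rho .$$
The odd $2\pi$-periodic function $\gamma$ has its maximum $\gamma_0=\arcsin r$ at $\theta_0=\arccos(-r)$. On $(\theta_0,\pi]$ define
$$p=-\gamma'>0,\qquad G=\gamma_0-\gamma,\qquad X=\frac{2G}{p^2},\qquad q=\frac p{1+p}=-\frac{r^2+r\cos\theta}{1+r\cos\theta}.$$
Then $G'=p$ and $p'=h$. The function $q$ increases from $0$ to $r$, and
$$1-q^2=\frac{1-r^2}{\cos^2\gamma}.\tag{S.1}$$
Hence $\sin^2\gamma=(r^2-q^2)/(1-q^2)$. Since $1/p=1/q-1$, the expression in (4) equals $X$.

The function $X$ extends continuously to $\theta_0$, with $X(\theta_0)=1/h(\theta_0)$, so its infimum is positive. It satisfies
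$$X'=2(1-hX)/p.\tag{S.2}$$
Step 3 shows that $X$ decreases initially, so the infimum is attained at some $q>0$.

**Step 2: Proof of (a) and (c).** In (a), the function $\theta$ takes every value $\vartheta\in(\theta_0,\pi]$. At the corresponding time, Lemma S.1 applied to $\gamma\circ\theta$ gives $p^2\theta'^2\le2MG$. Thus $v^2\le MX(\vartheta)$ for every such $\vartheta$.

For (c), put $\mu=\sqrt{1-r^2}$. By (S.1),
$$G=\arccos\mu-\arccos\frac{\mu}{\sqrt{1-q^2}}=\int_1^{1/\sqrt{1-q^2}}\frac{\mu\,du}{\sqrt{1-\mu^2u^2}} .$$
For fixed $q$, this decreases as $r$ increases. The range of $q$ in (4) grows with $r$, so (c) follows.

**Step 3: Two bounds on $hX$.** On $[0,\pi]$, the derivative $h'$ has the sign of
$$-2r\cos^2\theta+(1+r^2)\cos\theta+4r .$$
This is a concave quadratic in $\cos\theta$. Its values at $\cos\theta=1,\,-r,\,-1$ are $(1+r)^2$, $3r(1-r^2)$ and $-(1-r)^2$. So $h$ increases on $[0,\theta_*]$ and decreases on $[\theta_*,\pi]$, for some $\theta_*\in(\theta_0,\pi)$.

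For $\theta\in(\theta_0,\theta_*]$ we have $p^2/2=\int_{\theta_0}^\theta hp<h(\theta)G$, that is, $hX>1$. Since $h(\pi)=0$, there is a first point $\theta_1\in(\theta_*,\pi)$ at which $hX=1$. By (S.2), $X$ decreases on $[\theta_0,\theta_1]$.

Next, (S.1) gives $q^2=1-(1-r^2)\sec^2(\gamma_0-G)$. This is a concave function of $G$ that vanishes at $G=0$, so $2G\,dq/dG\le q$. Consequently
$$hX=\frac{2G}{p}\frac{dp}{dG}=\frac{2G}{q(1-q)}\frac{dq}{dG}\le\frac1{1-q}=1+p .$$
We have shown that
$$0\le hX-1\le p\qquad\text{on }(\theta_0,\theta_1].\tag{S.3}$$

**Step 4: Proof of (b).** Define
$$x(\theta)=\begin{cases}X(\theta_0),&0\le\theta\le\theta_0,\\X(\theta),&\theta_0\le\theta\le\theta_1,\\X(\theta_1),&\theta_1\le\theta\le\pi,\end{cases}$$
and extend $x$ to an even $2\pi$-periodic function. By (S.2) and (S.3) it is Lipschitz, and $x\ge\lambda(r)^2$.

For a motion with $\Theta'^2=x(\Theta)$, the two second derivatives in (b) are given by the odd functions
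$$L_1x=\tfrac12\gamma'x'-hx,\qquad L_2x=\tfrac12(1-\gamma')x'+hx .$$
On the two flat pieces in $[0,\pi]$ they equal $\mp hx$, and there $0\le hx\le1$ by the monotonicity of $h$. On $(\theta_0,\theta_1)$, (S.2) and (S.3) give
$$L_1x=-1,\qquad L_2x=1+(1-hX)/p\in[0,1].$$
So $|L_jx|\le1$ almost everywhere.

The coefficients of $L_j$ are uniformly continuous, and $x,x'$ are bounded. Hence a mollification $x_\tau$ of $x$ satisfies $|L_jx_\tau|\le1+o(1)$ uniformly as $\tau\to0$, and also $x_\tau\ge\lambda(r)^2$. Multiply $x_\tau$ by $v^2/\lambda(r)^2<1$, take $\tau$ small, and let $\Theta'$ equal the square root of the resulting function evaluated at $\Theta$. This proves (b). ∎

*Proof of Theorem 1(i).* Let $r_0=c_1/c_2$. Since $\kappa<\kappa_*$, we can choose $\omega\in(2\pi c_1,2\pi c_2)$, $0<v<\lambda(r_0)$ and $0<m<1$ with
$$mv>2\kappa\sqrt\omega .$$
Take $\Theta$ from Lemma S.2(b) for $r_0$.

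The function $\gamma$ depends smoothly on $r$, and $\Theta',\Theta''$ are bounded. So the two second derivatives in (b) remain at most $1/m$ in absolute value when $r$ is close to $r_0$. Choose $c_1<b<a<c_2$ such that $r=b/a$ is this close and $a-b\ge(1-\eta)(c_2-c_1)$.

Put $\theta(t)=\Theta(m\sqrt{\epsilon\omega}\,t)$ and $y=\gamma\circ\theta$, and consider the two representations in (5). They represent the same signal because
$$e^{-iy}(a+be^{i\theta})=e^{iy}(a+be^{-i\theta})=|a+be^{i\theta}|.$$
The amplitudes are constant. All four frequencies are $\omega+O(\sqrt\epsilon)$, and all four phases have second derivative at most $m\epsilon\omega$ in absolute value. Both frequency gaps equal $\theta'\ge mv\sqrt{\epsilon\omega}$, and $mv\sqrt\omega>2\kappa\omega$. Thus (1)–(3) hold for small $\epsilon$ and all $d\le\kappa\sqrt\epsilon$.

The first amplitudes differ by $a-b$, and the first phases differ by $\theta-2y$. At the time when $\theta=\pi$, this phase difference equals $\pi$, and its derivative is $(1+2p)\theta'\ge c\sqrt\epsilon$. ∎

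## S.2 Proof of Proposition 2

The proof has a qualitative part, which shows that the two representations are close, and a quantitative part, which gives the rates.

Fix a nonzero Schwartz function $w$ such that $\hat w$ has compact support. Then $w$ is analytic, so its zeros are isolated. Define
$$Vg(\xi)=\sqrt\epsilon\int g(t)\,w(\sqrt\epsilon\,t)\,e^{-i\xi t}dt,\qquad\|g\|_\epsilon=\sup_{\xi\in J}|Vg(\xi)|,\qquad J=\big[\tfrac32\pi c_1,\,3\pi c_2\big].$$
Note that $\|g\|_\epsilon\le\|w\|_1\|g\|_\infty$.

**Lemma S.3 (rigidity above the threshold).** *Fix $\kappa>\kappa_*$ and $\tau>0$. There are $\epsilon_0,\zeta_0>0$ such that, if $\epsilon\le\epsilon_0$, $d\ge\kappa\sqrt\epsilon$, and $f,\tilde f$ have representations in $\mathcal R_2(\epsilon,d)$ with $\|f-\tilde f\|_\epsilon\le\zeta_0$, then*
$$|z_k(0)-\tilde z_k(0)|\le\tau,\qquad k=1,2.$$

*Proof.* Suppose not, and take a sequence of counterexamples with $\epsilon\to0$ and $\|f-\tilde f\|_\epsilon\to0$. We pass to subsequences freely and suppress the index. It suffices to show that $z_k(0)-\tilde z_k(0)\to0$ for both $k$.

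**Step 1: Rescaling.** Label the four components by $j\in\{1,2,\tilde1,\tilde2\}$. Give them signs $e_j=1$ for $f$ and $e_j=-1$ for $\tilde f$, and put $\nu_j=\varphi_j'(0)$. We may assume that each $\nu_j$ converges and that each $(\nu_j-\nu_l)/\sqrt\epsilon$ has a limit in $[-\infty,\infty]$. Say that $j$ and $l$ belong to the same *cluster* if this limit is finite.

For each cluster $\mathcal C$, fix $l\in\mathcal C$ and let $\omega=\lim\nu_l\ge2\pi c_1$. For $j\in\mathcal C$, consider the phases
$$s\longmapsto\varphi_j(s/\sqrt\epsilon)-\nu_ls/\sqrt\epsilon,$$
normalized modulo $2\pi$ to have bounded values at $0$. Their first derivatives at $0$ converge. By (2), their second derivatives are bounded by $\varphi_j'(s/\sqrt\epsilon)=\omega+o(1)$, locally uniformly in $s$.

By the Arzelà–Ascoli theorem, these phases converge in $C^1_{\rm loc}$ to functions $\psi_j$ with $\omega$-Lipschitz derivatives. Also $A_j(s/\sqrt\epsilon)=A_j(0)+O(\sqrt\epsilon|s|)$ converges to a constant $a_j\in[c_1,c_2]$. If both components of $f$ lie in $\mathcal C$, then (3) gives
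$$\psi_2'-\psi_1'\ge2\kappa\omega,\tag{S.4}$$
and likewise for $\tilde f$.

**Step 2: Each cluster cancels.** Fix $u\in\mathbb R$ and evaluate $V(f-\tilde f)$ at $\xi=\nu_l+u\sqrt\epsilon$, which eventually lies in $J$. Write each component as $(z_j+\bar z_j)/2$ and substitute $t=s/\sqrt\epsilon$.

The terms $z_j$ with $j\in\mathcal C$ converge by dominated convergence. Every other term is the Fourier transform of an $L^1$-convergent sequence, evaluated at a frequency that tends to infinity. Such terms tend to zero by the Riemann–Lebesgue lemma.

Hence $w\sum_{j\in\mathcal C}e_ja_je^{i\psi_j}$ has vanishing Fourier transform, and so
$$\sum_{j\in\mathcal C}e_ja_je^{i\psi_j}\equiv0.\tag{S.5}$$

A cluster therefore cannot be a singleton. Nor can it consist of just the two components of one representation, since (S.5) would then make their phase difference constant, contrary to (S.4).

If there are two clusters, each pairs a component of $f$ with one of $\tilde f$. Since $\nu_1<\nu_2$ and $\nu_{\tilde1}<\nu_{\tilde2}$, the pairs are $\{1,\tilde1\}$ and $\{2,\tilde2\}$. Then (S.5) at $s=0$ gives the conclusion.

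**Step 3: A single cluster.** The remaining case is
$$e^{i\psi_1}(a_1+a_2e^{i\theta})=e^{i\tilde\psi_1}(\tilde a_1+\tilde a_2e^{i\tilde\theta}),\tag{S.6}$$
where $\theta=\psi_2-\psi_1$ and $\tilde\theta=\tilde\psi_2-\tilde\psi_1$ have derivatives at least $2\kappa\omega$.

The maximum and minimum of the modulus of (S.6) give $a_1+a_2=\tilde a_1+\tilde a_2$ and $|a_1-a_2|=|\tilde a_1-\tilde a_2|$. So $\{a_1,a_2\}=\{\tilde a_1,\tilde a_2\}$, and then $\cos\theta=\cos\tilde\theta$. Differentiating shows that $\sin\theta$ and $\sin\tilde\theta$ have the same sign. Thus $e^{i\theta}=e^{i\tilde\theta}$.

If $a_1=\tilde a_1$, the two brackets in (S.6) coincide and vanish at most at isolated points. Then $e^{i\psi_k}=e^{i\tilde\psi_k}$ for both $k$, which gives the conclusion.

Otherwise, after exchanging $f$ and $\tilde f$ if necessary, $a_1=\tilde a_2>a_2=\tilde a_1$. With $r=a_2/a_1\in[c_1/c_2,1)$, equation (S.6) reads
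$$e^{i\psi_1}(1+re^{i\theta})=e^{i\tilde\psi_2}(1+re^{-i\theta}).$$
So $2\gamma\circ\theta=\tilde\psi_2-\psi_1+\text{const}$, and $(\gamma\circ\theta)'$ is $\omega$-Lipschitz. Lemma S.2(a) and (c) give
$$\kappa\le\frac{\lambda(r)}{2\sqrt\omega}\le\frac{\lambda(c_1/c_2)}{\sqrt{8\pi c_1}}=\kappa_*,$$
a contradiction. ∎

The next lemma is a windowing estimate with decay in the frequency offset.

**Lemma S.4.** *Let $u$ be a fixed Schwartz function and put $u_\delta(s)=\delta u(\delta s)$. Let $z=Ae^{i\varphi}$ satisfy (1) and (2). For $\sqrt\epsilon\le\delta\le1+2\pi c_2$ and $|\xi|\le2\pi c_2$,*
$$\Big|\int z(t+s)u_\delta(s)e^{-i\xi s}ds-z(t)\,\hat u\Big(\frac{\xi-\varphi'(t)}\delta\Big)\Big|\le\frac{C\epsilon}{\delta^2+(\xi-\varphi'(t))^2},$$
*where $C$ may also depend on $u$. The same holds with $\varphi$ replaced by $-\varphi$.*

*Proof.* Put $\varrho(s)=\varphi(t+s)-\varphi(t)-\varphi'(t)s$. Then $|\varrho^{(j)}(s)|\le C\epsilon|s|^{2-j}$ for $j=0,1,2$, and
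$$z(t+s)=e^{i\varphi(t)+i\varphi'(t)s}\big[A(t)+A(t)R_1(s)+R_2(s)\big],$$
where $R_1=e^{i\varrho}-1$ and $R_2=(A(t+s)-A(t))e^{i\varrho}$. The first term in the bracket gives the main term of the lemma. For the other two,
$$|R_1|\le C\epsilon s^2,\qquad|R_1'|+|R_2|\le C\epsilon|s|,\qquad|R_1''|+|R_2'|\le C(\epsilon+\epsilon^2s^2).$$
Since $\epsilon\le\delta^2$, it follows that
$$\delta^2\|R_1u_\delta\|_1+\|(R_1u_\delta)''\|_1\le C\epsilon,\qquad\delta\|R_2u_\delta\|_1+\|(R_2u_\delta)'\|_1\le C\epsilon .$$
At $\nu=\xi-\varphi'(t)$, the Fourier transforms of $R_1u_\delta$ and $R_2u_\delta$ are therefore at most $C\epsilon/(\delta^2+\nu^2)$ and $C\epsilon/(\delta+|\nu|)$. The second bound is at most a constant times the first, because $\delta+|\nu|\le C$. ∎

*Proof of Proposition 2.* Write $E=\epsilon+\zeta$.

**Step 1: From the real signal to the complex one.** Apply Lemma S.4 with $\delta=1$ and $\xi=0$. Choose $u$ with $\hat u=2$ on $[-2\pi c_2,-2\pi c_1]$ and $\hat u=0$ on $[2\pi c_1,2\pi c_2]$. This gives
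$$\int f(t+s)u(s)\,ds=z_1(t)+z_2(t)+O(\epsilon),$$
and the same for $\tilde f$. Hence
$$|z_1+z_2-\tilde z_1-\tilde z_2|\le CE.\tag{S.7}$$

**Step 2: An exact linearization.** Fix $0<\beta_0\le1/2$ with $(1-\beta_0^2)^{-1}\le1+\eta$. The model is invariant under translation, so Lemma S.3 applies at every time. For small $\epsilon_0,\zeta_0$, each $\varphi_k-\tilde\varphi_k$ then stays within $2\beta_0$ of a multiple of $2\pi$. By continuity this multiple is fixed, and we remove it. Put
$$\alpha_k=A_k-\tilde A_k,\qquad\beta_k=\frac{\varphi_k-\tilde\varphi_k}2,\qquad\psi_k=\frac{\varphi_k+\tilde\varphi_k}2,\qquad\theta=\psi_2-\psi_1,$$
so that $|\beta_k|\le\beta_0$. We have the identity
$$z_k-\tilde z_k=(P_k+iQ_k)e^{i\psi_k},\qquad P_k=\alpha_k\cos\beta_k,\quad Q_k=(A_k+\tilde A_k)\sin\beta_k.\tag{S.8}$$
Multiply the expression in (S.7) by $e^{-i(\psi_1+\psi_2)/2}$ and take real and imaginary parts:
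$$\begin{aligned}\big|(P_1+P_2)\cos\tfrac\theta2+(Q_1-Q_2)\sin\tfrac\theta2\big|&\le CE,\\\big|(Q_1+Q_2)\cos\tfrac\theta2-(P_1-P_2)\sin\tfrac\theta2\big|&\le CE.\end{aligned}\tag{S.9}$$
Averaging (3) over the two representations gives
$$\theta'\ge d(\psi_1'+\psi_2')\ge4\pi c_1d.$$

**Step 3: Amplitudes.** Following Chand, Nolen and Wu, call a time *constructive* if $\theta\in2\pi\mathbb Z$ and *destructive* if $\theta\in\pi+2\pi\mathbb Z$. Each $t$ lies between a constructive time $t_+$ and a destructive time $t_-$ with
$$|\theta(t)-\theta(t_+)|+|\theta(t)-\theta(t_-)|=\pi .$$
By (S.9), $|P_1\pm P_2|\le CE$ at $t_\pm$. Let $\alpha^*=\max_k\|\alpha_k\|_\infty$. Since $|\alpha_k-P_k|\le\beta_0^2\alpha^*/2$, we get
$$|\alpha_1\pm\alpha_2|(t_\pm)\le CE+\beta_0^2\alpha^* .$$
By (2),
$$|\alpha_1'|+|\alpha_2'|\le\frac{\epsilon(\psi_1'+\psi_2')}\pi\le\frac{\epsilon\,\theta'}{\pi d}.$$
Integrate from $t_+$ to $t$ and from $t_-$ to $t$:
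$$2|\alpha_k(t)|\le|\alpha_1+\alpha_2|(t)+|\alpha_1-\alpha_2|(t)\le\frac\epsilon d+CE+2\beta_0^2\alpha^* .$$
Thus $(1-\beta_0^2)\alpha^*\le\epsilon/(2d)+CE$, which is the amplitude bound.

**Step 4: Phases and frequencies.** We have $|\beta_k''|\le C\epsilon$, so Lemma S.1 gives $|\beta_k'|\le C\sqrt\epsilon$. Step 3 and $d\ge\kappa\sqrt\epsilon$ give $\alpha^*\le C(\sqrt\epsilon+\zeta)$. Hence $|P_k'|\le CE$, and
$$|P_1\pm P_2|(t)\le CE(1+|t-t_\pm|).$$
Moreover,
$$\big|\sin\tfrac{\theta(t)}2\big|\ge\frac{|\theta(t)-\theta(t_+)|}\pi\ge4c_1d\,|t-t_+|,$$
and similarly $|\cos(\theta(t)/2)|\ge4c_1d\,|t-t_-|$.

Let $\ell=1/(8c_2)$. If $t$ is at distance at least $\ell$ from all constructive and destructive times, these bounds and (S.9) give $|Q_1\mp Q_2|\le CE/d$. Hence $|\beta_k(t)|\le CE/d$ at such $t$.

Since $\theta'<2\pi c_2$, successive constructive and destructive times are at least $4\ell$ apart. The remaining $t$ therefore form intervals of length $2\ell$, at whose endpoints the bound holds. Linear interpolation, with $|\beta_k''|\le C\epsilon$, extends the bound to these intervals.

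So $\|\beta_k\|_\infty\le CE/d$. Lemma S.1 then gives $\|\beta_k'\|_\infty\le C\sqrt{\epsilon E/d}$. ∎

## S.3 Proof of Theorem 1(ii)

The upper bounds follow from Proposition 2 with $\zeta=0$ and with $\eta/2$ in place of $\eta$. Indeed, $\epsilon\le d_0^2/\kappa^2$ is small and $C\epsilon\le\eta\epsilon/(4d)$ once $d_0$ is small.

For the lower bounds we read (S.8) backwards. Let $0<\eta'<1$ be small in terms of $\eta$, and set
$$a=\frac{c_1+c_2}2,\qquad\omega=\pi(c_1+c_2),\qquad\delta=2(1+\eta')d\omega,\qquad\theta=\delta t.$$
Given small smooth real functions $P$ and $Q$, put
$$\beta=\arcsin\frac Q{2a},\qquad\alpha=\frac P{\cos\beta},$$
and define
$$f_\pm=\Big(a\pm\frac\alpha2\Big)\cos(\omega t\pm\beta)+\Big(a\pm\frac\alpha2\Big)\cos\big((\omega+\delta)t\mp\beta\big).$$
By (S.8), $f_+-f_-$ is the real part of $(P+iQ)e^{i\omega t}+(P-iQ)e^{i(\omega+\delta)t}$. So $f_+=f_-$ whenever
$$P\cos\tfrac\theta2+Q\sin\tfrac\theta2=0.\tag{S.10}$$

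For small $d$, both representations belong to $\mathcal R_2(\epsilon,d)$ provided that
$$\alpha=o(1),\qquad\beta'=o(d),\qquad|\beta''|\le\frac{\epsilon\omega}2,\qquad|\alpha'|\le\Big(1-\frac{\eta'}2\Big)\frac{\epsilon\omega}\pi.\tag{S.11}$$
Here $o(\cdot)$ refers to $d\to0$, and $\epsilon=O(d^2)$ throughout.

**Step 1: Amplitudes.** Choose a smooth $2\pi$-periodic function $g$ that vanishes near $2\pi\mathbb Z$, with $|g'|\le1$ and $g(\pi)\ge(1-\eta')\pi$. Take
$$P=(1-\eta')\frac{\epsilon\omega}{\pi\delta}\,g(\theta),\qquad Q=-P\cot\tfrac\theta2 .$$
These functions are smooth and satisfy (S.10). We have
$$P,\ \beta=O(\epsilon/d)=O(d),\qquad\beta'=O(\epsilon),\qquad\beta''=O(\epsilon d).$$
Also $\alpha'=P'+O(\epsilon d^2)$ and $|P'|\le(1-\eta')\epsilon\omega/\pi$. So (S.11) holds. At $\theta=\pi$,
$$\alpha\ge\frac{(1-\eta')^2}{1+\eta'}\,\frac\epsilon{2d},$$
which gives the lower bound on $B_2^A$.

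**Step 2: Phases and frequencies.** Fix a nonzero smooth function $\chi$ supported in $[-1,1]$, and a small constant $c'>0$. Take
$$Q=c'\frac\epsilon d\,\chi(\sqrt d\,t),\qquad P=-Q\tan\tfrac\theta2 .$$
On the support of $Q$ we have $\theta=O(\sqrt d)$, so $P$ is smooth, and (S.10) holds. Differentiating gives
$$\beta'=O(c'\epsilon/\sqrt d)=O(d^{3/2}),\qquad\beta''=O(c'\epsilon),$$
$$\alpha=O(c'\epsilon/\sqrt d),\qquad\alpha'=O(c'\epsilon).$$
So (S.11) holds if $c'$ is small. Finally, $\|\beta\|_\infty\ge c\epsilon/d$ and $\|\beta'\|_\infty\ge c\epsilon/\sqrt d$. ∎

*Remark (one component).* For $K=1$, the argument for (S.7) gives $|z_1-\tilde z_1|\le C\epsilon$. With Lemma S.1, all three biases are $O(\epsilon)$ for small $\epsilon$. Conversely, take $P=c'\epsilon\sin\omega t$ and $Q=c'\epsilon\cos\omega t$, and define $\alpha,\beta$ as above. By (S.8), the two signals $(a\pm\alpha/2)\cos(\omega t\pm\beta)$ coincide. For small $c'$ they satisfy (1) and (2), and they attain the order $\epsilon$ in all three biases.

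## S.4 Proof of Theorem 3

**Step 1: Upper bounds.** Put $\delta=\pi c_1d$. By (3), the frequencies $\nu_k=\varphi_k'(t)$ are at least $4\delta$ apart. Choose $u$ so that $\hat u$ is supported in $[-1,1]$ and equals $1$ on $[-1/2,1/2]$.

Apply Lemma S.4 to each $z_k$ and $\bar z_k$, with width $\delta'\in\{\delta,2\delta\}$ and $\xi\in[2\pi c_1,2\pi c_2]$. The main terms from the $\bar z_k$ vanish. By the spacing of the frequencies, the errors sum to at most
$$C\epsilon\sum_k\frac1{\delta^2+(\xi-\nu_k)^2}\le\frac{C\epsilon}{d^2},$$
whatever the number of components. Thus two representations of one signal satisfy
$$\Big|\sum_kz_k(t)\,\hat u\Big(\frac{\xi-\nu_k}{\delta'}\Big)-\sum_j\tilde z_j(t)\,\hat u\Big(\frac{\xi-\tilde\nu_j}{\delta'}\Big)\Big|\le\frac{C\epsilon}{d^2}.\tag{S.12}$$

Suppose that $d/\sqrt\epsilon$ is large enough for the right side to be less than $c_1/2$. Take $\delta'=\delta$ and $\xi=\nu_k$. The first sum is then $z_k(t)$, so some $\tilde\nu_j$ lies within $\delta$ of $\nu_k$. By the spacing, there is exactly one. By symmetry this matching is a bijection, and it preserves order. So the numbers of components agree, and $|\nu_k-\tilde\nu_k|\le\delta$.

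Now take $\delta'=2\delta$ and $\xi=\nu_k$. Then (S.12) becomes $|z_k(t)-\tilde z_k(t)|\le C\epsilon/d^2$, which gives the amplitude and phase bounds. The phase difference stays near one fixed multiple of $2\pi$ and has second derivative $O(\epsilon)$. Lemma S.1 therefore gives $B_K^{\varphi'}\le C\epsilon/d$.

**Step 2: An identity.** For $0<b<a$ and $\delta>0$, let $\beta(t)=\arcsin\big(\tfrac ba\sin\delta t\big)$. Then
$$a\cos(\omega t+\beta)-a\cos(\omega t-\beta)=b\cos(\omega+\delta)t-b\cos(\omega-\delta)t,\tag{S.13}$$
because both sides equal $-2b\sin\omega t\sin\delta t$. Moreover, $|\beta'|\le b\delta/a$, with equality at $t=0$. If $b/a$ is bounded away from $1$, then $|\beta''|\le Cb\delta^2/a$.

**Step 3: Proof of (ii).** Take
$$a=\frac{c_1+c_2}2,\qquad\omega=\pi(c_1+c_2),\qquad\delta=8\pi c_2d,\qquad b=c'\min(1,\epsilon/d^2),$$
with $c'$ small. By (S.13), the two signals
$$\Big(a\pm\frac b2\Big)\cos(\omega-\delta)t+a\cos(\omega t\pm\beta)+\Big(a\mp\frac b2\Big)\cos(\omega+\delta)t\tag{S.14}$$
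are equal. Add to both the tones $a\cos(\omega+j\delta)t$ for $2\le j\le K-2$.

Condition (1) holds when $K\le c/d$. Condition (2) holds because $|\beta''|\le Cc'\epsilon$. Condition (3) holds because every gap is at least $\delta/2=4\pi c_2d$. The two representations differ by $b$ in amplitude, by up to $2\arcsin(b/a)$ in phase, and by up to $2b\delta/a$ in frequency.

**Step 4: Proof of (iii).** Keep $\omega$, fix $c_1<b<a<c_2$, and take $\delta=4\pi c_2d/(1-b/a)$. Rearranging (S.13) gives
$$a\cos(\omega t+\beta)=b\cos\big((\omega-\delta)t+\pi\big)+a\cos(\omega t-\beta)+b\cos(\omega+\delta)t .$$
The gaps on the right are at least $4\pi c_2d$, and $|\beta''|\le Cd^2$. So both sides satisfy (1)–(3) when $d\le c\sqrt\epsilon$. ∎

## S.5 Proof of Theorem 4

**Step 1: Below the threshold.** The constant estimator $(c_1+c_2)/2$ gives $R_\epsilon\le(c_2-c_1)/2$. The two representations in Section S.1 give the same law for $Y$, while their first amplitudes differ by at least $(1-\eta)(c_2-c_1)$. So $R_\epsilon\ge(1-\eta)(c_2-c_1)/2$ for small $\epsilon$, and $\eta$ is arbitrary.

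**Step 2: The trend and the noise.** Let $\kappa>\kappa_*$, and use the transform $V$ of Section S.2. By (A1) and the compact support of $\hat w$, we have $VT=0$ on $J$ for small $\epsilon$.

By (A2), $\Phi$ extends to $L^2$, and $\mathbb E|\Phi(\sigma g)|^4\le C\|g\|_2^4$. In this section $C$ also depends on $\sigma$ and $\Phi$. The Gaussian process $N=V(\sigma\Phi)$ has mean-square derivatives of all orders, and hence a $C^1$ version. Computing the $L^2$ norms of the test functions gives
$$\mathbb E|N(\xi)|^4\le C\epsilon,\qquad\mathbb E|N'(\xi)|^4\le C\epsilon^{-1}.$$
Also
$$\sup_J|N|^4\le\frac1{|J|}\int_J|N|^4+4\int_J|N|^3|N'| .$$
By Hölder's inequality, $\mathbb E\sup_J|N|^4\le C\sqrt\epsilon$.

**Step 3: The estimator.** The space $C(J)$ is separable. We can therefore list countably many representations in $\mathcal R_2(\epsilon,\kappa\sqrt\epsilon)$ whose signals are dense in that class for $\|\cdot\|_\epsilon$. Let $\hat f$ be the first one for which $\|Y-\hat f\|_\epsilon$ is within $\epsilon$ of the infimum over the list. Let $\hat A_k$ be its amplitudes at time $0$. Then
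$$\|\hat f-f\|_\epsilon\le2\sup_J|N|+\epsilon .$$
The right side tends to zero in probability and does not depend on $f$ or $T$. By Lemma S.3, $\max_k|\hat A_k-A_k(0)|\to0$ in probability, uniformly over the class. This error is bounded by $c_2-c_1$, so $R_\epsilon\to0$. ∎

## S.6 Proof of Proposition 5

Delete the third component from each of the two representations in (S.14). This leaves two signals $g_\pm$ with representations in $\mathcal R_2(\epsilon,d)$. Both have $\varphi_1'=\omega-\delta$. Their first amplitudes differ by $b=c'\min(1,\epsilon/d^2)$, and
$$g_+-g_-=b\cos(\omega+\delta)t .$$

The in-band wavelet coefficients involve only positive frequencies not exceeding
$$\frac{1+\Delta}{1-\Delta}(\omega-\delta)<(1+2d)(\omega-\delta)<\omega+\delta,$$
where the last inequality uses $\delta>\omega d$. These coefficients are therefore the same for $g_+$ and $g_-$ at all times. An in-band estimator returns the same value for both signals, so it errs by at least $b/2$ on one of them. ∎
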